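\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mat}{\mathbf{Mat}}
\newcommand{\ten}{\mathit{Ten}}
\newcommand{\eps}{\varepsilon}
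\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\rt}{{\bar\tau}}

\title{A short proof of the robust error bound for\\ rank-adaptive time integration of tree tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the robust first-order error bound for the rank-adaptive tree tensor network integrator of Ceruti, Lubich and Sulz. As in the original statement, the vector field is bounded and Lipschitz continuous with a small normal component, and the substeps are solved exactly. The defect of the Galerkin space is split into one orthogonal projection for each edge of the tree, and each part is estimated from a single substep. Neither the exactness property nor an error bound for matrices, Tucker tensors or subtrees is needed. The constants are explicit and independent of singular values. For the original truncation rule, the constant in front of the truncation tolerance contains a bound on the norm of the solution. The original statement omits this factor, and an example shows that it is necessary. It disappears when the tolerance is rescaled below the root.
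\end{abstract}

\section{Introduction}

Tree tensor networks (TTNs) represent a tensor of high order by small factors placed at the vertices of a tree. We consider their use in approximating the solution of
\begin{equation}\label{ode}
\dot A(t)=F(t,A(t)),\qquad A(0)=A^0\in\cV=\C^{n_1\times\dots\times n_d}.
\end{equation}
Ceruti, Lubich and Sulz \cite{CLS} introduced a rank-adaptive basis-update \& Galerkin (BUG) integrator for this purpose. Its central convergence result \cite[Theorem 5.1]{CLS} concerns a bounded, Lipschitz continuous $F$ whose component normal to the TTN manifold is at most $\eps$. It bounds the error by
\[
c_0\delta+c_1\eps+c_2h+c_3\vartheta/h ,
\]
where $\delta$ is the initial error, $h$ the stepsize and $\vartheta$ the truncation tolerance. The bound is robust: the constants do not deteriorate when the tensors have small singular values.

The proof indicated in \cite{CLS} passes through several papers. It begins with the analysis of the matrix projector-splitting integrator in \cite{KLW}, which combines an exactness property with a perturbation argument. From this one obtains bounds for BUG integrators on matrices and then on Tucker tensors \cite{CL,CKL}. An induction over the height of the tree follows, as in \cite{CLW}. There the assumptions are transferred to the reduced problems on subtrees, whose numerical solutions are treated as inexact substeps of a Tucker integrator. Later work, such as \cite{FMESWM} on matrix product states, uses the resulting theorem.

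Here we prove the bound directly. At a vertex $\tau$, the integrator solves a Galerkin equation in the product of the new spaces of the children, and then keeps a subspace of this product. Let $\cD_\tau$ be the orthogonal projection onto the discarded part, and let $G$ be the time average over the step of $F$ at the starting value. We show that
\[
\|\cD_\tau G\|\le\eps+\tfrac12LBh
\qquad\text{and}\qquad
\|G-\Pi G\|^2\le\sum_{\tau}\|\cD_\tau G\|^2 ,
\]
where $L$ and $B$ are the Lipschitz constant and the bound of $F$, and $\Pi$ is the projection onto the Galerkin space at the root. The local error bound follows at once. The first inequality makes no use of the accuracy of the spaces computed below $\tau$. This is why no error bound for subtrees is required.

The ingredients have predecessors. That augmented bases capture the tangential part of the vector field is the key relation in the analysis of the midpoint BUG matrix integrator \cite{CEKL}; see also \cite{NR,HKS} for higher orders. For Tucker tensors, Kusch and Sulz \cite[Lemma 3.4]{KS} prove such a relation by telescoping over the modes, as part of their study of second-order integrators for Tucker tensors and TTNs. Their lemma concerns bases augmented explicitly with the vector field, and it is the closest antecedent of our argument. Freezing $F$ at the starting value is used in the analysis of the parallel integrator in \cite{CKLS}. Splitting a projection error over a tree is familiar from the higher-order singular value decomposition and its hierarchical versions \cite{LMV,G,N}. Our contribution is the observation that each substep of the recursive integrator controls exactly one term of such a splitting.

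Section~\ref{sec:recap} recalls the integrator. Section~\ref{sec:bound} states the error bound. It also explains the one point where the statement in \cite{CLS} needs a correction, namely the dependence of $c_3$ on the norm of the solution. Section~\ref{sec:proof} contains the proof. In Section~\ref{sec:cons} we note that the exactness and conservation properties follow from the same description of the substeps. The estimate for the rank truncation is proved in the Appendix.

\section{Recap: the rank-adaptive TTN integrator}\label{sec:recap}

This section restates Algorithms 4--7 of \cite{CLS} with the recursion unrolled. Matrices are set in boldface. The norm $\|\cdot\|$ is the Euclidean norm of the entries, and $\|\cdot\|_2$ is the spectral norm. We write $\mat_i(C)$ for the $i$th matricization of a tensor $C$, and define the mode product by $\mat_i(C\times_i\bM)=\bM\,\mat_i(C)$. Indices in matricizations and Kronecker products are ordered compatibly.

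\subsection{Tree tensor networks}

Fix a rooted tree $\rt$ with leaves $1,\dots,d$ in which every inner vertex has at least two children. We identify a vertex with the subtree below it. We write $\tau\le\rt$ for an arbitrary vertex, $\tau<\rt$ for a vertex other than the root, and $\tau=(\tau_1,\dots,\tau_m)$ for an inner vertex with children $\tau_i$. Let $N_\tau$ be the number of edges of $\tau$. Then $N:=N_\rt\le 2d-2$ is the number of vertices $\tau<\rt$.

For $X\in\cV$, let $\mat_\tau(X)$ be the matrix whose row index collects the modes at the leaves of $\tau$ and whose column index collects the other modes. The inverse map is $\ten_\tau$. The ranks of these matrices form the \emph{tree rank} of $X$. The tensors of a given tree rank form a smooth manifold, the TTN manifold \cite{UV,FHN}.

A TTN consists of basis matrices $\U_l\in\C^{n_l\times r_l}$ at the leaves and connection tensors $C_\tau\in\C^{r_\tau\times r_{\tau_1}\times\dots\times r_{\tau_m}}$ at the inner vertices, with modes numbered $0,\dots,m$ and with $r_\rt=1$. These define
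\[
\U_\tau=\Bigl(\bigotimes_{i=1}^m\U_{\tau_i}\Bigr)\mat_0(C_\tau)^\top ,
\]
and the single column $\U_\rt$ is the represented tensor. The network is \emph{orthonormal} if $\U_\tau$ has orthonormal columns for all $\tau<\rt$. The integrator is formulated for orthonormal networks. We therefore take it that the factors are orthonormalized before each step, which does not change the tensor. Remark~\ref{rem:orth} covers the variant in which this is skipped.

\subsection{Reduction to subtrees}

Consider a step from $t_0$ to $t_1=t_0+h$ that starts from a TTN $Y^0$ with factors $\U_l$, $C_\tau$. Put $\bS_\rt=\V_\rt=1$. From the root to the leaves, QR decompositions define
\begin{equation}\label{qr}
\mat_i(C_\tau\times_0\bS_\tau^\top)^\top=\bQ_{\tau_i}\bS_{\tau_i}^\top,
\qquad
\V_{\tau_i}=\Bigl(\V_\tau\otimes\bigotimes_{j\ne i}\U_{\tau_j}\Bigr)\bQ_{\tau_i}.
\end{equation}
Each $\V_\tau$ has orthonormal columns, and by construction
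\begin{equation}\label{usv}
\mat_\tau(Y^0)=\U_\tau\bS_\tau\V_\tau^\top .
\end{equation}
The composition of the prolongations of \cite[Section 2.3]{CLS} along the path from $\tau$ to the root is the isometry $J_\tau$ below, and the composition of the restrictions is its adjoint:
\[
J_\tau\K=\ten_\tau(\K\V_\tau^\top),\qquad J_\tau^*X=\mat_\tau(X)\overline{\V}_\tau .
\]
The reduced vector field at $\tau$ is $F_\tau(t,\K)=J_\tau^*F(t,J_\tau\K)$, and the reduced starting value is $\U_\tau\bS_\tau$.

\subsection{The rank-augmenting step}

The new bases $\wh\U_\tau$ are computed from the leaves to the root. Set
\[
\wh\W_l=\I\quad\text{at a leaf},\qquad
\wh\W_\tau=\bigotimes_{i=1}^m\wh\U_{\tau_i}\quad\text{at an inner vertex},
\]
and solve on $[t_0,t_1]$
\begin{equation}\label{substep}
\dot\K_\tau=\wh\W_\tau^*F_\tau(t,\wh\W_\tau\K_\tau),\qquad
\K_\tau(t_0)=\wh\W_\tau^*\U_\tau\bS_\tau .
\end{equation}
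At a leaf this is the basis update. At an inner vertex it is the Galerkin equation for the connection tensor, written for its transposed $0$th matricization. For $\tau<\rt$, put
\begin{equation}\label{augment}
\wh\U_\tau=\wh\W_\tau\,\operatorname{orth}\bigl(\K_\tau(t_1),\K_\tau(t_0)\bigr),
\end{equation}
where $\operatorname{orth}$ denotes an orthonormal basis of the range. At a leaf, \cite{CLS} takes $\U_l$ in place of $\K_l(t_0)=\U_l\bS_l$. This makes no difference below, since we only use that the basis spans at least the indicated range.

The result of the step is $\wh Y^1=J_\rt(\wh\W_\rt\K_\rt(t_1))$. It is an orthonormal TTN with bases $\wh\U_\tau$, and we denote its connection tensors by $\wh C_\tau$.

\subsection{Rank truncation}\label{subsec:trunc}

The truncation runs from the root to the leaves and starts with $\wt C_\rt=\wh C_\rt$. At $\tau=(\tau_1,\dots,\tau_m)$, let $\bR_{\tau_i}$ consist of the fewest leading left singular vectors of $\mat_i(\wt C_\tau)$ for which
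\begin{equation}\label{tail}
\|(\I-\bR_{\tau_i}\bR_{\tau_i}^*)\,\mat_i(\wt C_\tau)\|\le\vartheta_\tau .
\end{equation}
If $\tau_i$ is not a leaf, continue with $\wt C_{\tau_i}=\wh C_{\tau_i}\times_0\bR_{\tau_i}^\top$. The new approximation $Y^1$ has the factors
\[
\U_l^1=\wh\U_l\bR_l,\qquad
C_\tau^1=\wt C_\tau\times_1\bR_{\tau_1}^*\cdots\times_m\bR_{\tau_m}^* .
\]
The tolerance at the root is $\vartheta_\rt=\vartheta$. At all other inner vertices it is $\vartheta_\tau=\vartheta'$, for which we consider two choices:
\[
\vartheta'=\vartheta\quad\text{(\emph{original rule})},\qquad
\vartheta'=\vartheta/\max(1,\|\wh Y^1\|)\quad\text{(\emph{scaled rule})}.
\]
The first is Algorithm 7 of \cite{CLS}. The second requires no additional work, since $\|\wh Y^1\|=\|\wh C_\rt\|$.

\section{Robust error bound}\label{sec:bound}

Let $Y^k$ be the approximation at $t_k=kh$. Let $\M^k$ be the manifold of tensors with the tree rank of $Y^k$, and let $P_Y^k$ be the orthogonal projection onto its tangent space at $Y$. The equations \eqref{substep} are solved exactly. The assumptions are those of \cite[Section 5.2]{CLS}.

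\begin{enumerate}
\item The function $F:[0,t^*]\times\cV\to\cV$ is continuous, and for all $t,Y,\wt Y$,
\[
\|F(t,Y)-F(t,\wt Y)\|\le L\|Y-\wt Y\|,\qquad \|F(t,Y)\|\le B .
\]
\item There is a radius $\rho>\max_{0\le t\le t^*}\|A(t)\|$ such that
\[
\|F(t,Y)-P_Y^kF(t,Y)\|\le\eps
\quad\text{for }t\in[t_k,t_{k+1}]\text{ and }Y\in\M^k\text{ with }\|Y\|\le\rho .
\]
\item The initial error satisfies $\|Y^0-A^0\|\le\delta$.
\end{enumerate}

\begin{theorem}[Error bound]\label{thm:main}
Under assumptions 1--3, the rank-adaptive TTN integrator satisfies
\begin{equation}\label{bound}
\|Y^k-A(t_k)\|\le c_0\delta+c_1\eps+c_2h+c_3\vartheta/h\qquad\text{for }t_k\le t^*,
\end{equation}
provided that the right-hand side does not exceed $\rho-\max_t\|A(t)\|$. With $\varphi=\int_0^{t^*}e^{Ls}\,ds$, the constants are
\[
c_0=e^{Lt^*},\qquad c_1=\sqrt N\,\varphi,\qquad
c_2=\bigl(1+\tfrac12\sqrt N\bigr)LB\varphi,\qquad c_3=\mu N\varphi ,
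\]
where $\mu=\max(1,\|Y^0\|+Bt^*)$ for the original truncation rule and $\mu=1$ for the scaled rule.
\end{theorem}

The constants are independent of singular values, ranks and mode dimensions. The tree enters only through its number of edges. The proof uses assumption 2 only at the points $Y=Y^k$.

In \cite[Theorem 5.1]{CLS}, all four constants are said to depend only on $L$, $B$, $t^*$ and the tree. Theorem~\ref{thm:main} gives this for $c_0,c_1,c_2$. It gives it for $c_3$ if the starting value is normalized, as for quantum states, or if the scaled rule is used. For the original rule and starting values of arbitrary size, the claim about $c_3$ is false.

\begin{example}\label{ex}
Take $\rt=((1,2),3)$, $n_1=n_2=n_3=2$ and $F=0$. For $0<\vartheta<\frac12$ and $\lambda\ge1$, let
\[
Y^0=A^0=\lambda\bigl(\sqrt{1-\vartheta^2}\;e_1\otimes e_1+\vartheta\,e_2\otimes e_2\bigr)\otimes e_1 .
\]
The augmenting step leaves the tensor and its subspaces unchanged. At the root, the truncation keeps the only singular value $\lambda$. At the vertex $(1,2)$ it finds the singular values $\sqrt{1-\vartheta^2}$ and $\vartheta$, and the original rule discards the second. Hence $\|Y^1-A(t_1)\|=\lambda\vartheta$.

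The assumptions hold with $\delta=0$, $\rho=2\lambda$ and any fixed positive $L,B,\eps$. If the constants were independent of $\lambda$, the smallness condition would hold for large $\lambda$, and \eqref{bound} would fail as $\lambda\to\infty$. So $c_3$ must grow at least linearly with $\|Y^0\|$.
\end{example}

\section{Proof of the error bound}\label{sec:proof}

\subsection{The substeps as projected equations}

We regard all substeps as equations in the full space $\cV$. Define orthogonal projections on $\cV$ by their action on the matricization $\bM=\mat_\tau(X)$:
\[
\Pi_\tau:\ \bM\mapsto\wh\W_\tau\wh\W_\tau^*\bM,\qquad
\cP_\tau:\ \bM\mapsto\wh\U_\tau\wh\U_\tau^*\bM,\qquad
\cQ_\tau:\ \bM\mapsto\bM\overline{\V}_\tau\V_\tau^\top .
\]
Here $\cP_\tau$ is defined for $\tau<\rt$. The first two act from the left and hence commute with $\cQ_\tau$. By \eqref{usv}, $\cQ_\tau Y^0=Y^0$. At the root, $\cQ_\rt=I$, and we abbreviate $\Pi=\Pi_\rt$. By the definition of $\wh\W_\tau$,
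\begin{equation}\label{product}
\Pi_l=I\quad\text{at a leaf},\qquad
\Pi_\tau=\cP_{\tau_1}\cdots\cP_{\tau_m}\quad\text{at an inner vertex},
\end{equation}
and the factors commute because they act on disjoint modes. By \eqref{augment}, the range of $\cP_\tau$ lies in that of $\Pi_\tau$. Therefore
\[
\cD_\tau=\Pi_\tau-\cP_\tau
\]
is an orthogonal projection, with $\cD_\tau\Pi_\tau=\cD_\tau$ and $\cD_\tau\cP_\tau=0$.

\begin{lemma}\label{lem:substeps}
For every $\tau\le\rt$, the tensor $Z_\tau(t)=J_\tau(\wh\W_\tau\K_\tau(t))$ solves
\begin{equation}\label{Z}
\dot Z_\tau=\Pi_\tau\cQ_\tau F(t,Z_\tau),\qquad Z_\tau(t_0)=Y^0 .
\end{equation}
For $\tau<\rt$, the projection $\cP_\tau$ fixes $Y^0$ and $Z_\tau(t_1)$. At the root, $Z_\rt(t_1)=\wh Y^1$.
\end{lemma}

\begin{proof}
Since $J_\tau\wh\W_\tau\wh\W_\tau^*J_\tau^*=\Pi_\tau\cQ_\tau$, equation \eqref{substep} gives the differential equation and $Z_\tau(t_0)=\Pi_\tau Y^0$. By \eqref{augment}, $\cP_\tau$ fixes $Z_\tau(t_0)$ and $Z_\tau(t_1)$. Thus $\Pi_\tau Y^0=Y^0$ implies $\cP_\tau Y^0=Y^0$. By \eqref{product}, the identity $\Pi_\tau Y^0=Y^0$ holds at the leaves and passes from the children to their parent.
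\end{proof}

We also need a standard property of tangent vectors.

\begin{lemma}\label{lem:tangent}
If $X$ is tangent to $\M^0$ at $Y^0$, then $\cD_\tau(I-\cQ_\tau)X=0$ for every $\tau<\rt$.
\end{lemma}

\begin{proof}
Let $\bM(s)$ be the $\tau$-matricization of a smooth curve in $\M^0$ that passes through $Y^0$ with velocity $X$ at $s=0$. Its rank is constant, so its pseudoinverse $\bM(s)^+$ is bounded near $s=0$. Put $\bP=\I-\wh\U_\tau\wh\U_\tau^*$ and $\bQ=\I-\overline{\V}_\tau\V_\tau^\top$. Both $\bP\bM(s)$ and $\bM(s)\bQ$ vanish at $s=0$, and so
\[
\bP\bM(s)\bQ=\bigl(\bP\bM(s)\bigr)\,\bM(s)^+\,\bigl(\bM(s)\bQ\bigr)=O(s^2).
\]
Differentiating at $s=0$ gives $(I-\cP_\tau)(I-\cQ_\tau)X=0$. Now apply $\cD_\tau$.
\end{proof}

\subsection{Local error}

\begin{lemma}\label{lem:local}
Let assumptions 1 and 2 hold, let $\|Y^0\|\le\rho$, and let $\wt A$ solve the differential equation in \eqref{ode} with $\wt A(t_0)=Y^0$. Then
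\[
\|\wh Y^1-\wt A(t_1)\|\le\sqrt N\,h\eps+\bigl(1+\tfrac12\sqrt N\bigr)LBh^2 .
\]
\end{lemma}

\begin{proof}
Let $G=h^{-1}\int_{t_0}^{t_1}F(t,Y^0)\,dt$. If $\cR$ is a linear map of norm at most $1$ and $\dot Z=\cR F(t,Z)$ with $Z(t_0)=Y^0$, then $\|Z(t)-Y^0\|\le B(t-t_0)$. The Lipschitz condition therefore gives
\begin{equation}\label{freeze}
\|Z(t_1)-Y^0-h\cR G\|\le\tfrac12LBh^2 .
\end{equation}

(a) \emph{One vertex.} Let $\tau<\rt$. By Lemma~\ref{lem:substeps}, $\cD_\tau$ annihilates $Z_\tau(t_1)-Y^0$. Take $\cR=\Pi_\tau\cQ_\tau$ in \eqref{freeze} and apply $\cD_\tau$ to the tensor inside the norm. This yields
\begin{equation}\label{DQ}
\|\cD_\tau\cQ_\tau G\|\le\tfrac12LBh .
\end{equation}
Averaging assumption 2 over the step shows that $G$ is within $\eps$ of a tangent vector at $Y^0$. Hence $\|\cD_\tau(I-\cQ_\tau)G\|\le\eps$ by Lemma~\ref{lem:tangent}. Together,
\begin{equation}\label{vertex}
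\|\cD_\tau G\|\le\eps+\tfrac12LBh .
\end{equation}

(b) \emph{Summation over the tree.} At an inner vertex, \eqref{product} shows that $(I-\Pi_\tau)G$ is the sum of the mutually orthogonal tensors $\cP_{\tau_1}\cdots\cP_{\tau_{i-1}}(I-\cP_{\tau_i})G$. Moreover, $I-\cP_{\tau_i}$ is the orthogonal sum of $\cD_{\tau_i}$ and $I-\Pi_{\tau_i}$. Thus
\[
\|(I-\Pi_\tau)G\|^2\le\sum_{i=1}^m\|(I-\cP_{\tau_i})G\|^2
=\sum_{i=1}^m\Bigl(\|\cD_{\tau_i}G\|^2+\|(I-\Pi_{\tau_i})G\|^2\Bigr).
\]
We use this from the root down to the leaves, where $I-\Pi_l=0$, and obtain
\begin{equation}\label{tree}
\|(I-\Pi)G\|^2\le\sum_{\tau<\rt}\|\cD_\tau G\|^2\le N\bigl(\eps+\tfrac12LBh\bigr)^2 .
\end{equation}

(c) \emph{The root.} Apply \eqref{freeze} to $Z_\rt$ with $\cR=\Pi$, and to $\wt A$ with $\cR=I$. Subtracting gives
\[
\|\wh Y^1-\wt A(t_1)\|\le h\|(I-\Pi)G\|+LBh^2 ,
\]
and \eqref{tree} completes the proof.
\end{proof}

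\subsection{Global error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{Z}, an augmenting step increases the norm by at most $Bh$. By Lemma~\ref{lem:trunc} in the Appendix, truncation does not increase it. Hence $\|\wh Y^k\|\le\|Y^0\|+Bt^*$, and the same lemma gives $\|Y^k-\wh Y^k\|\le\mu N\vartheta$ for either rule.

Put $E_k=\|Y^k-A(t_k)\|$ and
\[
\eta=\sqrt N\,\eps+\bigl(1+\tfrac12\sqrt N\bigr)LBh+\mu N\vartheta/h .
\]
We show by induction on $k$ that
\[
E_k\le e^{Lt_k}\delta+\eta\int_0^{t_k}e^{Ls}\,ds ,
\]
which implies \eqref{bound}. For $k=0$ this is assumption 3. If it holds for $k$, then $\|Y^k\|\le\rho$ by the smallness condition, so Lemma~\ref{lem:local} applies to the step starting from $Y^k$. By Gronwall's inequality, the exact solutions through $Y^k$ and $A(t_k)$ differ by at most $e^{Lh}E_k$ at time $t_{k+1}$. Adding the local error and the truncation error, we obtain
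\[
E_{k+1}\le e^{Lh}E_k+h\eta .
\]
Since $h\le\int_0^he^{Ls}\,ds$, the claim follows for $k+1$.
\end{proof}

\begin{remark}\label{rem:orth}
The Appendix of \cite{CLS} allows the truncated factors to be passed to the next step without orthonormalization. If $N\vartheta\le\frac12$, Theorem~\ref{thm:main} also holds for this variant, with $c_2=(1+2\sqrt N)LB\varphi$.

Indeed, by \eqref{trunc-sub} below, the singular values of each truncated basis $\U_\sigma$, $\sigma<\rt$, lie in $[1-N_\sigma\vartheta,1]$. In \eqref{qr}, $\V_\tau$ is built from the bases of disjoint subtrees, so its singular values lie in $[1-N\vartheta,1]\subset[\frac12,1]$. Let $\cQ_\tau$ now be the orthogonal projection onto the range of $J_\tau$. The only change in Lemma~\ref{lem:substeps} is that $J_\tau J_\tau^*$ replaces $\cQ_\tau$ in \eqref{Z}. This map is a contraction, commutes with $\cD_\tau$, and satisfies $\|\cQ_\tau X\|\le4\|J_\tau J_\tau^*X\|$. Hence \eqref{DQ} holds with an additional factor $4$, and the rest of the proof is the same.
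\end{remark}

\section{Exactness and structure-preserving properties}\label{sec:cons}

The following properties of the augmenting step are known from \cite[Sections 5.1 and 6]{CLS}. They were not used above, and they follow quickly from Lemma~\ref{lem:substeps}. Here assumptions 1--3 are not needed. We only require that the equations \eqref{substep} are solved exactly on $[t_0,t_1]$, starting from an orthonormal network.

\subsection{Exactness}

Let $F(t,Y)=\dot A(t)$ and $Y^0=A(t_0)$. Suppose that $\mat_\tau(A(t_1))\overline{\V}_\tau$ has the same rank as $\mat_\tau(A(t_1))$ for every $\tau<\rt$. Then $\wh Y^1=A(t_1)$.

To see this, integrate \eqref{Z} to get $Z_\tau(t_1)=\cQ_\tau\Pi_\tau A(t_1)$. If $\Pi_\tau$ fixes $A(t_1)$, the rank condition shows that $\mat_\tau(Z_\tau(t_1))$ and $\mat_\tau(A(t_1))$ have the same range. Then $\cP_\tau$ fixes $A(t_1)$ as well. By \eqref{product} this propagates from the leaves to the root, where $\wh Y^1=\Pi A(t_1)=A(t_1)$.

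\subsection{Norm and energy}

For any $\tau\le\rt$, write $Z=Z_\tau$ and $\cR=\Pi_\tau\cQ_\tau$. By \eqref{Z}, $Z(t)$ starts at $Y^0$ and remains in the range of the orthogonal projection $\cR$.
\begin{itemize}
\item If $\operatorname{Re}\langle Y,F(t,Y)\rangle=0$ for all $t$ and $Y$, then
$\frac{d}{dt}\|Z\|^2=2\operatorname{Re}\langle Z,F(t,Z)\rangle=0$.
\item If $F(t,Y)=-\mathrm{i}HY$ with a self-adjoint linear map $H$, then
$\frac{d}{dt}\langle Z,HZ\rangle=2\operatorname{Re}\langle HZ,-\mathrm{i}\cR HZ\rangle=0$.
\item If the tensors are real and $F=-\nabla\mathrm{E}$, then
$\frac{d}{dt}\mathrm{E}(Z)=-\|\cR\nabla\mathrm{E}(Z)\|^2\le0$.
\end{itemize}
With $\tau=\rt$, these give norm conservation, energy conservation and energy decay from $Y^0$ to $\wh Y^1$.

\appendix
\section{Error of the rank truncation}

Like the proof of \cite[Theorem A.1]{CLS}, the following argument is a telescoping estimate in the spectral norm. It avoids the rotated and cut networks introduced there.

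\begin{lemma}\label{lem:trunc}
Let $\wh Y^1$ be an orthonormal TTN whose root has $\bar m$ children. The truncation of Section~\ref{subsec:trunc} satisfies $\|Y^1\|\le\|\wh Y^1\|$ and
\[
\|Y^1-\wh Y^1\|\le\bar m\,\vartheta+(N-\bar m)\,\|\wh Y^1\|\,\vartheta' .
\]
\end{lemma}

\begin{proof}
For $\tau<\rt$ put $\wt\U_\tau=\wh\U_\tau\bR_\tau$, which has orthonormal columns. Let $\wt\U_\rt$ be the column vector of $\wh Y^1$. At every inner vertex we then have $\wt\U_\tau=\wh\W_\tau\mat_0(\wt C_\tau)^\top$.

Let $\U_\tau^1$ be the bases of the truncated network, so that $\U_l^1=\wt\U_l$ at the leaves. Since $\bR_{\tau_i}^*=\wt\U_{\tau_i}^*\wh\U_{\tau_i}$, the definition of $C_\tau^1$ gives
\[
\U_\tau^1=\bA_1\cdots\bA_m\wt\U_\tau,\qquad
\bA_i=\U_{\tau_i}^1\wt\U_{\tau_i}^* .
\]
Here and below, a matrix belonging to $\tau_i$ acts on the $i$th Kronecker factor. By induction from the leaves, $\|\bA_i\|_2\le1$ and $\|\U_\tau^1\|_2\le\|\wt\U_\tau\|_2$. At the root this is the first assertion.

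Let $\Delta_\tau=\|\wt\U_\tau-\U_\tau^1\|_2$, which vanishes at the leaves. We split
\[
\I-\bA_i=(\I-\wt\U_{\tau_i}\wt\U_{\tau_i}^*)+(\wt\U_{\tau_i}-\U_{\tau_i}^1)\wt\U_{\tau_i}^* .
\]
The bases $\wh\U_{\tau_j}$ are orthonormal, so the Euclidean norm of $(\I-\wt\U_{\tau_i}\wt\U_{\tau_i}^*)\wt\U_\tau$ equals the left-hand side of \eqref{tail}. Telescoping the product of the contractions $\bA_i$ gives
\begin{equation}\label{rec}
\Delta_\tau\le\sum_{i=1}^m\|(\I-\bA_i)\wt\U_\tau\|_2
\le\sum_{i=1}^m\bigl(\vartheta_\tau+\Delta_{\tau_i}\|\wt\U_\tau\|_2\bigr).
\end{equation}
Below the root we have $\|\wt\U_\tau\|_2\le1$, and $N_\tau=\sum_i(1+N_{\tau_i})$. Hence
\begin{equation}\label{trunc-sub}
\|\U_\tau^1\|_2\le1,\qquad \Delta_\tau\le N_\tau\vartheta'\qquad\text{for }\tau<\rt .
\end{equation}
Inserting this into \eqref{rec} at the root, where $\|\wt\U_\rt\|_2=\|\wh Y^1\|$, proves the second assertion.
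\end{proof}

A remark after \cite[Theorem A.1]{CLS} already proposes dividing the tolerance by the norm, but does so at the root. Example~\ref{ex} shows that the rescaling is needed at the vertices below the root.

\end{document}
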